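# The Minimax Capacity Limits of Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how rich privileged information may be before it stops being useful. Consider a hypothesis class of VC dimension $d$, a class of correcting functions of VC dimension $d^*$, and $m$ training examples. Sharoni and Sabato (2023) showed that their guarantee for Privileged ERM improves on that of ERM only if $d^*=O(d)$. We determine the limit for arbitrary learners. Without further assumptions, their limit binds every algorithm. However, once the maximal correlation between the ordinary and the privileged features is bounded away from one, the limit moves from $d$ to $m$. If some correcting function identifies the mistakes of the best hypothesis, the minimax excess error for $4d\le d^*\le m$ is of order
$$\min\Big\{\frac{d^*}{m},\ \frac{\sqrt{d\,d^*\log(em/d^*)}}{m}\Big\},$$
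compared with $\sqrt{d/m}$ without privileged information. No margin condition is needed. We also find the dependence on the correlation and on imperfect correcting functions, up to constant factors. For perfectly correlated features we give the minimax rate with any amount of unlabeled data, which again can move the limit to $m$. Lastly, we show that no class is useful beyond $d^*\approx m^2/d$, and that finite-valued privileged information reaches this ceiling up to logarithmic factors.

## 1 INTRODUCTION

A learner that competes with a class of VC dimension $d$, using $m$ labeled examples, has a worst-case excess error of order $\sqrt{d/m}$. If it were told which training labels the best hypothesis gets wrong, the rate would be $d/m$. *Learning Using Privileged Information* (Vapnik and Vashist, 2009) aims to close this gap. Each training example carries additional features that are missing at test time, and a *correcting function* of these features is supposed to point out the mistakes of the best hypothesis.

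The additional features are often richer than the ordinary ones. They may be a detailed scan, a full clinical record, or the identity of one of many annotators. The class of correcting functions then has a VC dimension $d^*$ much larger than $d$. Sharoni and Sabato (2023) examined this regime for the Privileged ERM algorithm of Pechyony and Vapnik (2010). Their bound for this algorithm beats the ERM bound only if $d^*$ is at most about $2.25d$. This is a comparison of two upper bounds. It leaves open whether the limit belongs to the analysis, to the algorithm, or to the learning problem.

In this work, we answer this question with matching upper and lower bounds. The answer depends on the *gap* $\kappa$, which is one minus the squared maximal correlation between the two kinds of features. For an exact correcting function and $d^*\ge 4d$, the results are as follows.

| Setting | Minimax excess error (capped at $\sqrt{d/m}$) | Privileged information helps |
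|---|---|---|
| No gap | $\sqrt{d/m}$ | never |
| Constant gap, worst-case classes | $\min\{d^*,\sqrt{dd^*\log(em/d^*)}\}/m$, for $d^*\le m$ | iff $d^*=o(m)$ |
| No gap, unlimited unlabeled pairs | $\sqrt{dd^*}/m$ | iff $d^*=o(m)$ |
| Constant gap, $d^*$ privileged values | $d^{3/4}(d^*)^{1/4}/m$, up to a logarithm | up to $d^*\approx m^2/d$ |

The reason is simple to state. Two hypotheses can both have their mistakes explained by the privileged features only if the event that they disagree can be recognized from those features. A gap rules this out. The privileged information can therefore be used just to locate a small neighborhood of the best hypothesis, and the labels can then be used to learn inside it. The capacity $d^*$ affects only the radius of the neighborhood.

Our learner does not need to know the gap or the quality of the correcting class. We also show that Privileged ERM itself is nearly optimal for a constant gap and an exact correcting function, provided that its trade-off constant is $2$ instead of $1$.

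## 2 RELATED WORK

Vapnik and Vashist (2009) introduced privileged learning and the SVM+ algorithm. Pechyony and Vapnik (2010) defined Privileged ERM and derived fast rates under variance conditions on the loss classes. Sharoni and Sabato (2023) corrected the VC analysis of that work and obtained the capacity limit described above. Without privileged information, the optimal agnostic rate is now known at every noise level (Mathiasen et al., 2026).

In Lopez-Paz et al. (2016), privileged learning is related to distillation, and its benefit is attributed to a teacher of low capacity. In Wang (2019), it is analyzed as a multi-view problem. In Collier et al. (2022) and Ortiz-Jimenez et al. (2023), annotator features are used to explain label noise. In Provodin et al. (2024), the existing justifications of the paradigm are questioned, and in Bokov et al. (2026) its value is studied with PAC-Bayesian tools. We are not aware of earlier matching bounds in the regime $d^*\gg d$.

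Several of our tools have precedents. The gap is a spectral relative of the expansion assumption in co-training (Balcan et al., 2004), and similar conditions separate the components of additive regression models (van de Geer and Muro, 2015). Lemma 4.2 adapts the second-moment argument of Aden-Ali et al. (2024) for a majority of three ERMs. Unlabeled data is used through the standard debiasing of imputed labels (Robins et al., 1994; Angelopoulos et al., 2023; Zhu et al., 2023); see also Xia and Wainwright (2024) on imputation from training-only features. Sparse classes were used for logarithmic lower bounds by Massart and Nédélec (2006). Collisions are a familiar way to test a class with fewer examples than are needed to learn it (Balcan et al., 2012).

## 3 PRELIMINARIES AND SETTING

Let $\mathcal D$ be a distribution of triplets $(X,X^*,Y)$ over $\mathcal X\times\mathcal X^*\times\{0,1\}$. The learner receives $m$ i.i.d. triplets and $n\ge0$ further i.i.d. unlabeled pairs $(x,x^*)$. The usual setting is $n=0$. It outputs any classifier $\hat h:\mathcal X\to\{0,1\}$. Denote $\ell_h=\mathbf 1[h(x)\ne y]$, $\mathrm{err}(h)=\mathbb E[\ell_h]$ and $\mathrm{dist}(h,h')=\mathbb P[h(X)\ne h'(X)]$. We write $P$ for a mean under $\mathcal D$ and $P_S$ for a mean over a sample $S$, and we make the usual measurability assumptions.

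Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and $\Phi\subseteq\{0,1\}^{\mathcal X^*}$ have VC dimensions at most $d$ and $d^*$, where $1\le d\le d^*$. Privileged ERM with a constant $C$ minimizes, over $\mathcal H\times\Phi$, the empirical mean of
$$\ell'_C=\phi(x^*)/C+[\ell_h-\phi(x^*)]_+ .$$
We measure the quality of a correcting function by its *mismatch*
$$\rho(h,\phi):=\mathbb P[\phi(X^*)\ne\ell_h]=\mathbb P[h(X)\oplus\phi(X^*)\ne Y].$$

The *gap* of $\mathcal D$ is the largest $\kappa\in[0,1]$ such that for all bounded $u:\mathcal X\to\mathbb R$,
$$\mathbb E\big[\mathrm{Var}(u(X)\mid X^*)\big]\ge\kappa\,\mathrm{Var}(u(X)).\tag{1}$$
Equivalently, $\mathbb E(u(X)-v(X^*))^2\ge\kappa\,\mathrm{Var}(u(X))$ for all bounded $u,v$. The gap does not involve the labels. For jointly Gaussian features of any dimension, it is one minus the square of the top canonical correlation. It is zero if $X$ is a non-constant function of $X^*$.

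Given a mismatch $\rho$ and a gap $\kappa$, denote
$$\varepsilon:=\min\Big\{1,\ \rho+\frac{d^*}m\Big\},\qquad \nu:=\min\Big\{1,\frac\varepsilon\kappa\Big\},\qquad \Psi_N(r):=\min\Big\{r,\sqrt{\frac{r\,d\log(e/r)}N}\Big\},$$
with $\nu=1$ if $\kappa=0$. On $(0,1]$, $\Psi_N(r)$ is increasing and $\Psi_N(r)/r$ is non-increasing. A confidence parameter $\delta$ is fixed throughout. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $\delta$, and $K$ denotes such a factor.

We use the following standard facts on a class $\mathcal A$ of binary functions of VC dimension at most $V\ge1$.

- **(F1)** A fixed Boolean combination, or a union, of boundedly many such classes has VC dimension $O(V)$. This follows from Sauer's lemma.
- **(F2)** For $r\in(0,1]$, $\mathcal A$ can be partitioned into at most $(K/r)^V$ cells of $L_1(P)$-diameter at most $r$ (Haussler, 1995).
- **(F3)** For any $N$ points and independent random signs $\sigma_i$, $\mathbb E\sup_{a}|\sum_i\sigma_ia(z_i)|\lesssim\sqrt{VN}$ (Devroye and Lugosi, 2001).
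- **(F4)** Let $S$ be an i.i.d. sample of size $N$. With probability at least $1-e^{-t}$, all $a,a'\in\mathcal A$ satisfy the following, where $r=P|a-a'|$ (Giné and Koltchinskii, 2006; see also Hanneke et al., 2024):
$$|(P-P_S)(a-a')|\lesssim\sqrt{\frac{r(V\log(e/r)+t)}N}+\frac{V\log(e+N/V)+t}N .$$
- **(F5)** Consequently, with probability at least $1-e^{-t}$, for all $a\in\mathcal A$, each of $Pa$ and $P_Sa$ is at most twice the other plus $K(V\log(e+N/V)+t)/N$.

## 4 GENERALIZATION ANALYSIS

In this section, we prove an upper bound that holds for all classes and distributions.

**Theorem 4.1.** *There is a learner, depending only on $\mathcal H,\Phi$ and $\delta$, with the following property. Let $\mathcal D$ have gap $\kappa\ge0$. Let $(h_0,\phi_0)\in\mathcal H\times\Phi$ have mismatch $\rho$ and $\mathrm{err}(h_0)\le1/4$. Then with probability at least $1-\delta$,*
$$\mathrm{err}(\hat h)-\mathrm{err}(h_0)\lesssim\sqrt{\frac{\varepsilon d}m}+\Psi_{m+n}(\nu).$$

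The condition $\mathrm{err}(h_0)\le1/4$ only serves to tell $(h_0,\phi_0)$ from $(1-h_0,1-\phi_0)$, which has the same mismatch.

For a labeled sample $S$, let $(h_S,\phi_S)$ minimize the empirical mismatch over $\mathcal H\times\Phi$. If the empirical error of $h_S$ exceeds $1/2$, replace both functions by their complements. Denote $g_S=h_S\oplus\phi_S$ and $g_0=h_0\oplus\phi_0$.

The learner takes five disjoint labeled samples $S_1,\dots,S_5$ of size $\lfloor m/5\rfloor$, and sets
$$f:=\mathrm{Maj}(h_{S_1},h_{S_2},h_{S_3}),\qquad g:=\mathrm{Maj}(g_{S_1},g_{S_2},g_{S_3}).$$
It then learns in the neighborhood of $f$, using $g$ to impute missing labels, as described in Lemma 4.4. We may assume that $m/d$ exceeds a large constant, since otherwise the theorem is trivial.

The main step is to show that $\mathrm{dist}(f,h_0)\lesssim\nu$, with no logarithmic factor. We first bound a second moment of the errors of $g_S$. We need this bound also after conditioning on a rare event.

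**Lemma 4.2.** *Let $S\sim\mathcal D^{\lfloor m/5\rfloor}$, and let $E$ be an event determined by $S$ with $\mathbb P[E]\ge e^{-b}$. For $z=(x,x^*)$, let $p_E(z)=\mathbb P[g_S(z)\ne g_0(z)\mid E]$. Then $Pp_E^2\lesssim\varepsilon+b/m$.*

*Proof.* Assume $\varepsilon<1$, since otherwise there is nothing to prove. Fix $R\subseteq\mathcal X\times\mathcal X^*$ and $t>0$. We claim that with probability at least $1-4e^{-t}$,
$$P(R\cap\{g_S\ne g_0\})\lesssim\rho+\frac{d^*\log(e+mP(R)/d^*)+t}m.\tag{2}$$
This is trivial if $|S|P(R)<8t$. Otherwise, with probability at least $1-2e^{-t}$, the number of examples in $R$ is within a factor of two of its mean. By (F1), the sets $\{h\oplus\phi\ne g_0\}$ form a class of VC dimension $O(d^*)$. Apply (F5) to this class and to the examples in $R$, under the conditional distribution on $R$. This gives (2) with $P_S(g_S\ne g_0)$ in place of $\rho$. Since $g_S$ minimizes the empirical mismatch, $P_S(g_S\ne g_0)\le2P_S(g_0\ne y)$. By Bernstein's inequality, this is $O(\rho+t/m)$ with probability at least $1-e^{-t}$. The claim follows.

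Conditioned on $E$, (2) fails with probability at most $4e^{b-t}$. Let $\varepsilon_b=\varepsilon+b/m$. The function $s\mapsto s\log(e+P(R)/s)$ is increasing, so integrating over $t$ gives
$$P(p_E\mathbf 1_R)\lesssim\varepsilon_b\log(e+P(R)/\varepsilon_b).$$
Take the non-random set $R=\{p_E\ge\lambda\}$ for $\lambda\in(0,1]$, and let $w=P(R)/\varepsilon_b$. Then $\lambda w\lesssim\log(e+w)\lesssim1+w^{1/3}$, hence $w\lesssim\lambda^{-3/2}$. Therefore,
$$Pp_E^2=\int_0^12\lambda\,P(p_E\ge\lambda)\,d\lambda\lesssim\varepsilon_b .\qquad\blacksquare$$

The function $g_S$ cannot be evaluated at test time. The next lemma uses the gap to transfer the bound to its non-privileged component.

**Lemma 4.3.** *$\mathbb E[P(g\ne y)]\lesssim\varepsilon$ and $\mathbb E[\mathrm{dist}(f,h_0)]\lesssim\nu$.*

*Proof.* We omit the subscript $E$ when $E$ is the sure event. A majority of three errs only if two of its members err, and the members are independent. Thus $\mathbb E[P(g\ne g_0)]\le3Pp^2\lesssim\varepsilon$, which gives the first claim.

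For the second claim, we may assume that $\nu$ is below a small constant. Then $d/m\le\varepsilon=\kappa\nu\le\nu$. Define
$$u_E(x)=\mathbb P[h_S(x)\ne h_0(x)\mid E],\qquad v_E(x^*)=\mathbb P[\phi_S(x^*)\ne\phi_0(x^*)\mid E].$$
We have $g_S\ne g_0$ exactly when one of these two disagreements occurs and the other does not. Hence $|u_E(x)-v_E(x^*)|\le p_E(x,x^*)$. By (1) and Lemma 4.2, if $\mathbb P[E]\ge e^{-b}$ then
$$\mathrm{Var}(u_E(X))\lesssim(\varepsilon+b/m)/\kappa.\tag{3}$$

We now bound the mean of $u$. Let $r=\sqrt\nu$. By (F1) and (F2), the hypotheses in $\mathcal H$ and their complements can be partitioned into at most $re^{b}$ cells of diameter at most $r$, where $b\lesssim d\log(e/\nu)$. Call a cell *likely* if it contains $h_S$ with probability at least $e^{-b}$. Then $h_S$ lies in a likely cell with probability at least $1-r$.

Fix a likely cell, and let $E$ be the event that it contains $h_S$. By (3), $\mathrm{Var}(u_E)\le K\nu\log(e/\nu)\le r$. Every $h$ in the cell satisfies
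$$P(\mathbf 1[h\ne h_0]-u_E)^2\le P\big|\mathbf 1[h\ne h_0]-u_E\big|\le r.$$
Therefore $\mathrm{Var}(\mathbf 1[h\ne h_0])\le4r$. It follows that either $\mathrm{dist}(h,h_0)\le32r$ or $\mathrm{dist}(h,h_0)>7/8$.

On the other hand,
$$\mathrm{dist}(h_S,h_0)\le\mathrm{err}(h_S)+\tfrac14\le\tfrac34+\sup_{h\in\mathcal H}|(P-P_S)\ell_h|.\tag{4}$$
By symmetrization, (F3) and Markov's inequality, this exceeds $7/8$ with probability $O(\sqrt{d/m})=O(r)$. We conclude that $Pu=\mathbb E[\mathrm{dist}(h_S,h_0)]\lesssim\sqrt\nu$. Using (3) with $b=0$,
$$\mathbb E[\mathrm{dist}(f,h_0)]\le3Pu^2=3\,\mathrm{Var}(u)+3(Pu)^2\lesssim\nu.\qquad\blacksquare$$

The last lemma describes the second stage of the learner, in which $\Phi$ plays no role.

**Lemma 4.4.** *Fix a classifier $f$ on $\mathcal X$ and a binary function $g$ on examples. Let $T$ be a labeled sample. Let $U$ be an independent sample of size $N$, on which $x$ and $g$ are observed. There is a rule $\hat h$ such that with probability at least $1-\delta/2$, for all $h\in\mathcal H$,*
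$$\mathrm{err}(\hat h)-\mathrm{err}(h)\lesssim\sqrt{\frac{P(g\ne y)\,d}{|T|}}+\Psi_N(\mathrm{dist}(f,h)).$$

*Proof.* Let $\xi_h=\ell_h-\mathbf 1[h\ne g]$. Then $\hat L(h)=P_U\mathbf 1[h\ne g]+P_T\xi_h$ is an unbiased estimate of $\mathrm{err}(h)$. Denote
$$a=\frac{d\log(e+N/d)}N,\qquad\psi(r)=\sqrt{\frac{rd\log(e/r)}N}+a.$$
Set $\mathrm{pen}(f)=0$, and $\mathrm{pen}(h)=K\psi(P_U(h\ne f))$ for all other $h\in\mathcal H$. Let $\hat h$ minimize $\hat L+\mathrm{pen}$ over $\mathcal H\cup\{f\}$.

Let $\Delta=\sup_h|(P-P_T)\xi_h|$, where $h$ ranges over $\mathcal H\cup\{f\}$. Since $\xi_h=\mathbf 1[g\ne y](2\ell_h-1)$, we can symmetrize and apply (F3) to the examples with $g\ne y$. This gives $\mathbb E\Delta\lesssim\sqrt{P(g\ne y)d/|T|}$.

By Markov's inequality, (F4) and (F5), the following hold together with probability at least $1-\delta/2$, for a large enough $K$. First, $\Delta\lesssim\sqrt{P(g\ne y)d/|T|}$. Second, $P_U(h\ne f)+a\asymp\mathrm{dist}(h,f)+a$ for all $h$, and hence $\psi(P_U(h\ne f))\asymp\psi(\mathrm{dist}(h,f))$. Third, for all $h$,
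$$|\hat L(h)-\hat L(f)-\mathrm{err}(h)+\mathrm{err}(f)|\le\mathrm{pen}(h)+2\Delta.$$

Thus $\mathrm{err}(\hat h)\le\mathrm{err}(h')+2\,\mathrm{pen}(h')+4\Delta$ for every $h'\in\mathcal H\cup\{f\}$. Let $r=\mathrm{dist}(f,h)$, so that $\mathrm{err}(f)\le\mathrm{err}(h)+r$. Taking $h'\in\{h,f\}$ gives
$$\mathrm{err}(\hat h)-\mathrm{err}(h)\lesssim\Delta+\min\{r,\psi(r)\}.$$
Finally, $\log(e/\min\{a,1\})\asymp\log(e+N/d)$. Hence $\min\{r,a\}\lesssim\sqrt{rd\log(e/r)/N}$, and so $\min\{r,\psi(r)\}\lesssim\Psi_N(r)$. $\blacksquare$

*Proof of Theorem 4.1.* By Lemma 4.3 and Markov's inequality, with probability at least $1-\delta/2$ we have $P(g\ne y)\lesssim\varepsilon$ and $\mathrm{dist}(f,h_0)\lesssim\nu$. Apply Lemma 4.4 with $T=S_4$, and with $U$ consisting of $S_5$ and the unlabeled pairs. Then $|T|\asymp m$ and $N\asymp m+n$. $\blacksquare$

We now restate the bound in the terms of Sharoni and Sabato (2023). Let $\varepsilon_{ig}=\mathbb P[\phi_0=1]$ be the ignored weight, and let $\varepsilon_u=\mathbb P[h_0\ne Y,\ \phi_0=0]$ be the unexplained error. Here $\phi_0$ is free to ignore correctly labeled examples.

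**Corollary 4.5.** *Let $n=0$, $\kappa>0$, $\varepsilon_{ig}+\varepsilon_u\le1/4$ and $\Lambda=\log(em)$. With probability at least $1-\delta$,*
$$\mathrm{err}(\hat h)\le\varepsilon_{ig}+\varepsilon_u+K\Big(\sqrt{\frac{\varepsilon_ud\Lambda}{\kappa m}}+\frac{\sqrt{dd^*\Lambda}}{\sqrt\kappa\,m}+\frac{d\Lambda}{\kappa m}\Big).$$

*Proof.* Let $s=\mathbb P[h_0=Y,\ \phi_0=1]$. Then $\rho=\varepsilon_u+s$ and $\mathrm{err}(h_0)=\varepsilon_{ig}+\varepsilon_u-s$. The bound of Theorem 4.1 is at most $K\sqrt{\varepsilon d\Lambda/(\kappa m)}$, and $K\sqrt{sd\Lambda/(\kappa m)}-s\lesssim d\Lambda/(\kappa m)$. $\blacksquare$

Up to logarithms, the slow terms in the bound of Sharoni and Sabato are $\sqrt{\varepsilon_{ig}d^*/m}$ and $\sqrt{\varepsilon_u(d+d^*)/m}$. For a constant gap, the first has disappeared and the second no longer depends on $d^*$.

Next, we consider Privileged ERM itself. If $C=1$ and $\Phi$ contains the zero function, it returns the same hypotheses as plain ERM. For $C=2$, it behaves differently. The following theorem also allows the two kinds of features to share $k$ directions. It is proved in Appendix A.1.

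**Theorem 4.6.** *Let $\rho(h_0,\phi_0)=0$, $\mathrm{err}(h_0)\le1/4$ and $\kappa\in(0,1]$. Suppose that some $(k+1)$-dimensional space $W$ of square-integrable functions on $\mathcal X$, containing the constants, satisfies*
$$\mathbb E[\mathrm{Var}(u(X)\mid X^*)]\ge\kappa\min_{w\in W}P(u-w)^2\quad\text{for all bounded }u.$$
*Let $\Lambda=\log(em)$. With probability at least $1-\delta$, Privileged ERM with $C=2$ satisfies*
$$\mathrm{err}(\hat h)-\mathrm{err}(h_0)\lesssim\sqrt{\frac{k\Lambda}m}+\frac{\sqrt{dd^*}\,\Lambda}{\sqrt\kappa\,m}+\frac{d\Lambda}{\kappa m}.$$

For $k=0$, the assumption is (1) and the first term vanishes.

## 5 CAPACITY LIMITS OF PRIVILEGED LEARNING

We now turn to limits that apply to all learners, including randomized and improper ones. In this section, $d\ge2$, $d^*\ge4d$, $m\ge d$, $\kappa\in[0,1/4]$, $\rho\in[0,1]$ and $\delta<1/400$.

Call $\mathcal D$ *admissible* if its gap is at least $\kappa$, and some minimizer $h_0$ of the error in $\mathcal H$ has $\mathrm{err}(h_0)\le1/4$ and $\rho(h_0,\phi_0)\le\rho$ for some $\phi_0\in\Phi$. The *minimax excess error* $\mathfrak R(\mathcal H,\Phi)$ is the infimum of all $t$ such that some learner has $\mathbb P[\mathrm{err}(\hat h)-\mathrm{err}(h_0)>t]\le\delta$ for every admissible $\mathcal D$.

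**Theorem 5.1.** *Let $n=0$. Taking the supremum over classes of VC dimensions at most $d$ and $d^*$,*
$$\sup_{\mathcal H,\Phi}\mathfrak R(\mathcal H,\Phi)\asymp\min\Big\{\nu,\sqrt{\frac{\nu d\log(e/\nu)}m}\Big\},\qquad\nu=\min\Big\{1,\frac{\rho+d^*/m}\kappa\Big\}.$$

Thus the rate is $o(\sqrt{d/m})$ if and only if $\rho=o(\kappa)$ and $d^*=o(\kappa m)$. Moreover, a capacity of $d^*$ costs the same as a mismatch of $d^*/m$. The proof makes this equivalence explicit: a class of dimension $d^*$ can hide order $d^*$ mismatches in the sample. We first give a way to certify a gap.

**Lemma 5.2.** *Let $o\in\mathcal X$ and $B\subseteq\mathcal X^*$. Suppose that $\mathbb P[X^*\in B\mid X=x]\ge\theta$ for all $x\ne o$, and that $\mathbb P[X=o\mid X^*]\ge1/2$ almost surely on $B$. Then the gap is at least $\theta/2$.*

*Proof.* Shift $u$ so that $u(o)=0$. On $B$, the Cauchy–Schwarz inequality gives $\mathbb E[u\mid X^*]^2\le\mathbb E[u^2\mid X^*]/2$. Therefore,
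$$\mathbb E[\mathrm{Var}(u\mid X^*)]\ge\tfrac12\mathbb E[u^2\mathbf 1_B]\ge\tfrac\theta2\mathbb E[u^2]\ge\tfrac\theta2\mathrm{Var}(u).\qquad\blacksquare$$

*Proof of Theorem 5.1.* Since $d/m\le\varepsilon\le\nu$, we have $\sqrt{\varepsilon d/m}\le\Psi_m(\nu)$. The upper bound thus follows from Theorem 4.1. For the lower bound, set
$$L=\lceil16/\nu\rceil,\qquad\mu=\frac1{8L},\qquad\theta=2\kappa,\qquad\gamma=\min\Big\{\frac14,\frac16\sqrt{\frac{d\log L}{m\mu}}\Big\}.$$
Assume first that $\rho\le d^*/m$.

*The classes.* Let $\mathcal X=\{o\}\cup([d]\times[L])$. For $\sigma\in[L]^d$, let $h_\sigma$ be the indicator of $\{(i,\sigma_i):i\in[d]\}$. These functions form a class $\mathcal H$ of VC dimension $d$.

Let $s=d^*-d$ and let $q$ be a large prime. Let $J\subseteq\mathbb F_q^2$ range over the graphs of polynomials of degree less than $s$. Any $s$ points of a graph determine it, so the graphs have VC dimension at most $s$. The space $\mathcal X^*$ consists of a symbol $\bot$, *revealing* values $(x,y)$, and *masked* values $(b,\omega)\in\{0,1\}\times\mathbb F_q^2$. Define
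$$\phi_{\sigma,J}(\bot)=0,\qquad\phi_{\sigma,J}(x,y)=y\oplus h_\sigma(x),\qquad\phi_{\sigma,J}(b,\omega)=b\oplus\mathbf 1_J(\omega).$$
A shattered set has at most $d$ revealing values and at most $s$ masked values. Hence this class has VC dimension at most $d^*$.

*The distributions.* Given $\sigma$ and $J$, an example is drawn as follows.

1. With probability $1/8$, $x$ is uniform on $[d]\times[L]$, and $y=h_\sigma(x)$ with probability $1/2+\gamma$. Independently, with probability $1-\theta$ we set $x^*=(x,y)$. Otherwise $x^*=(y,\omega)$, where $\omega$ is uniform on $J$ if $h_\sigma(x)=1$, and uniform outside $J$ if $h_\sigma(x)=0$.
2. With probability $2\theta\mu$, the example is $(o,(b,\omega),b\oplus1)$, where $b$ is a fair bit and $\omega$ is uniform on $J$.
3. With probability $\theta/4$, the example is $(o,(b,\omega),b)$, where $b$ is a fair bit and $\omega$ is uniform outside $J$.
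4. Otherwise, the example is $(o,\bot,0)$.

The hypothesis $h_\sigma$ is Bayes optimal, its error is below $1/4$, and $\rho(h_\sigma,\phi_{\sigma,J})=0$. Every masked value gets at least as much mass from cases 2 and 3 as from case 1. By Lemma 5.2, the gap is at least $\kappa$. The distribution is therefore admissible.

*The privileged information reveals almost nothing.* Draw $\sigma$ and the polynomial uniformly at random. Call an example *planted* if $\omega\in J$. Since $\kappa\nu\le2d^*/m$, the expected number of planted examples is
$$3\theta\mu m\le3d^*/32\le s/8.$$
Thus there are at most $s$ of them with probability at least $7/8$.

Condition on $\sigma$ and on everything in the sample except for the values $\omega$. These variables are independent of $J$, and they determine which examples are planted. The values of a random polynomial at up to $s$ distinct points are independent and uniform. Each non-planted $\omega$ is within total variation $1/q$ of uniform. Hence, replacing all the $\omega$'s by independent uniform points of $\mathbb F_q^2$ changes the joint law of $\sigma$ and the sample by at most $1/8+O(m^2/q)$ in total variation. After this replacement, the sample depends on $\sigma$ only through the pairs $(x,y)$ of case 1.

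*The labels do not suffice.* For $\gamma\le1/4$, the KL divergence between $\mathrm{Ber}(\frac12+\gamma)$ and $\mathrm{Ber}(\frac12-\gamma)$ is at most $9\gamma^2$. Each point $(i,j)$ has mass $\mu/d$. Fix all coordinates of $\sigma$ except $\sigma_i$, and compare with the law in which row $i$ has no positive point. This shows that the mutual information between $\sigma_i$ and the modified sample is at most $9\gamma^2m\mu/d\le\frac14\log L$.

By Fano's inequality and $L\ge16$, $\hat h$ differs from $h_\sigma$ somewhere in row $i$ with probability at least $1/2$. Thus, with probability at least $1/3$, this happens in at least $d/4$ rows. Each such row adds at least $2\gamma\mu/d$ to the error. For the original sample and a large $q$, we conclude that with probability at least $1/5$,
$$\mathrm{err}(\hat h)-\mathrm{err}(h_\sigma)\ge\gamma\mu/2\gtrsim\Psi_m(\nu).$$

It remains to consider $\rho>d^*/m$. Use the same construction without the coordinate $\omega$ and without case 2, and set $\phi_\sigma(b)=b$ on masked values. The mismatch is now $\theta\mu\le\kappa\nu/64\le\rho$. The gap bound and the application of Fano's inequality are unchanged. $\blacksquare$

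Sharoni and Sabato's motivating example, in which $x$ is a low-resolution copy of $x^*$, has no gap. The next theorem settles this case for every pair of classes. It is proved in Appendix A.2.

**Theorem 5.3.** *Let $\kappa=0$ and $n\ge0$. For all $\mathcal H,\Phi$ of VC dimensions exactly $d$ and $d^*$,*
$$\mathfrak R(\mathcal H,\Phi)\asymp\sqrt{\frac{\varepsilon d}m}+\sqrt{\frac d{m+n}}.$$
*The lower bound holds even if $X$ is required to be a function of $X^*$.*

For $n=0$ the rate is $\sqrt{d/m}$, so the limit $d^*=O(d)$ holds for every learner. With many unlabeled pairs, $\rho=0$ and $d^*\le m$, the rate is $\sqrt{dd^*}/m$. The upper bound also covers distillation. If $x$ is a function of $x^*$ and the labels come from a teacher class of dimension $d^*$ on $\mathcal X^*$, then the exclusive-ors of teachers and hypotheses form an exact correcting class of dimension $O(d^*)$.

Theorem 5.1 concerns the hardest classes of given dimensions. Our last result identifies the easiest correcting classes. It is proved in Appendices A.2 and A.3.

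**Theorem 5.4.** *Let $n=0$, $\rho=0$ and $\kappa>0$, and denote*
$$G=\min\Big\{\sqrt{\frac dm},\ \frac{d^{3/4}(d^*)^{1/4}}{\sqrt\kappa\,m}\Big\}.$$
*For all $\mathcal H,\Phi$ of VC dimensions exactly $d$ and $d^*$, the following hold.*

1. *Learners that ignore $x^*$ have minimax excess error $\gtrsim\sqrt{d/m}$.*
2. *$\mathfrak R(\mathcal H,\Phi)\gtrsim G$.*
3. *If $|\mathcal X^*|=d^*$, then $\mathfrak R(\mathcal H,\Phi)\lesssim G\log(e+m/d)$.*

By the first part, our fast rates come from observing the privileged information, and are not a consequence of admissibility alone. By the second, no class helps once $d^*\gtrsim\kappa^2m^2/d$. By the third, finite-valued information can help almost up to this point, even though most of its values are never observed when $d^*\gg m$.

## 6 DISCUSSION

The limit $d^*=O(d)$ holds for all learners because the privileged features may simply repeat the labeled example. A gap excludes such repetition, and unlabeled pairs make it harmless. In both cases, the capacity of the privileged information should be compared with the sample size rather than with $d$.

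Some questions remain open. Our bounds are stated for a fixed confidence level, and our learner is not computationally efficient in general. When there is both a positive gap and $n\gg m$, Theorem 4.1 applies, but we do not prove a matching lower bound. Finally, for a constant gap, the limit for an individual correcting class lies between order $m$ and order $m^2/d$. Both ends are essentially attained, so the VC dimension does not determine it. It would be interesting to find a parameter of $\Phi$ that does.

## A DEFERRED PROOFS

Appendix A.1 proves Theorem 4.6. Appendix A.2 proves Theorem 5.3 and the lower bounds of Theorem 5.4. Appendix A.3 proves the upper bound of Theorem 5.4.

### A.1 Proof Of The Bound For Privileged ERM

We may assume that $m/d$ exceeds a large constant. Checking the four values of $(\ell_h,\phi)$ shows that
$$2\ell'_2=\ell_h+\mathbf 1[\phi\ne\ell_h].$$
Let $(\hat h,\hat\phi)$ be a minimizer on the sample $S$, and let $\hat\rho$ be its empirical mismatch. Comparing it with $(h_0,\phi_0)$ gives $P_S\ell_{\hat h}+\hat\rho\le P_S\ell_{h_0}$. Hence
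$$\mathrm{err}(\hat h)-\mathrm{err}(h_0)\le(P-P_S)(\ell_{\hat h}-\ell_{h_0})-\hat\rho.\tag{5}$$

Let $\tau(h)=\min_{w\in W}P(\mathbf 1[h\ne h_0]-w)^2$. Since $Y=h_0(X)\oplus\phi_0(X^*)$ almost surely,
$$\rho(\hat h,\hat\phi)=P(\mathbf 1[\hat h\ne h_0]-\mathbf 1[\hat\phi\ne\phi_0])^2\ge\kappa\,\tau(\hat h).$$
By (F1) and (F5), with probability at least $1-\delta/3$,
$$\tau(\hat h)\lesssim(\hat\rho+d^*\Lambda/m)/\kappa.\tag{6}$$

We claim that with probability at least $1-\delta/3$, there is an $h'\in\mathcal H$ such that
$$\mathrm{dist}(\hat h,h')\lesssim\tau(\hat h)+1/m\qquad\text{and}\qquad(P-P_S)(\ell_{h'}-\ell_{h_0})\lesssim\sqrt{k\Lambda/m}.$$

If $k=0$, take $h'=h_0$. By (5) and (F3), $\mathrm{err}(\hat h)\le1/2$ with the required probability. Then $\mathrm{dist}(\hat h,h_0)\le3/4$, so $\tau(\hat h)=\mathrm{Var}(\mathbf 1[\hat h\ne h_0])\ge\mathrm{dist}(\hat h,h_0)/4$.

If $k\ge1$, consider each $r=2^{-j}\in[1/m,1]$. The projections of the functions $\mathbf 1[h\ne h_0]$ onto $W$ lie in its unit ball, which is covered by $(3/\sqrt r)^{k+1}$ balls of radius $\sqrt r$. Thus $\{h:\tau(h)\le r\}$ splits into that many sets of $\mathrm{dist}$-diameter at most $16r$. Fix a representative of each set. There are $e^{O(k\Lambda)}$ representatives in total, so the claim follows from Hoeffding's inequality and a union bound.

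Apply (F4) to $\ell_{\hat h}-\ell_{h'}$, and combine with (5) and (6). With probability at least $1-\delta$,
$$\mathrm{err}(\hat h)-\mathrm{err}(h_0)\le K\Big(\sqrt{\frac{k\Lambda}m}+\frac{\sqrt{dd^*}\,\Lambda}{\sqrt\kappa\,m}+\sqrt{\frac{\hat\rho\,d\Lambda}{\kappa m}}\Big)-\hat\rho.$$
The terms involving $\hat\rho$ sum to at most $K^2d\Lambda/(4\kappa m)$. $\blacksquare$

### A.2 Proof Of The Lower Bounds For Arbitrary Classes

Let $r=d-1$, and let $\{o,x_1,\dots,x_r\}$ be shattered by $\mathcal H$. For $\sigma\in\{0,1\}^r$, let $h_\sigma\in\mathcal H$ satisfy $h_\sigma(o)=0$ and $h_\sigma(x_i)=\sigma_i$.

Let $M=\lfloor(d^*-2r-1)/2\rfloor$, so that $M\ge d^*/4>r$. In a set shattered by $\Phi$, name one point $\bot$, name $2r$ revealing points $(i,b)\in[r]\times\{0,1\}$, and name $2M$ masked points $\langle\omega,b\rangle\in[M]\times\{0,1\}$. For every $\sigma$ and every $\zeta\in\{0,1\}^M$, some $\phi\in\Phi$ satisfies
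$$\phi(\bot)=0,\qquad\phi(i,b)=b\oplus\sigma_i,\qquad\phi\langle\omega,b\rangle=b\oplus\zeta_\omega.$$

Let $\beta\le1/4$, $\theta\in[0,1/2]$ and $N$ satisfy $\beta N\ge r/4$. Set $\gamma=\frac19\sqrt{r/(\beta N)}<\frac14$. Define $\mathcal D_{\sigma,\zeta}$ as follows, where always $y=h_\sigma(x)\oplus\phi(x^*)$.

- With probability $(1-\theta)\beta$, $x=x_i$ for a uniform $i$, and $x^*=(i,b)$, where $b=\sigma_i$ with probability $\frac12+\gamma$. In this case $y=b$.
- With probability $\theta\beta$, $x=x_i$ for a uniform $i$, and $x^*$ is an independent uniform masked point.
- With probability $\theta\beta$, $x=o$ and $x^*$ is a uniform masked point.
- Otherwise, $(x,x^*)=(o,\bot)$.

The mismatch is zero, and by Lemma 5.2 the gap is at least $\theta/2$. The hypothesis $h_\sigma$ is Bayes optimal and has error at most $1/4$. Disagreeing with it on $x_i$ costs $2\gamma(1-\theta)\beta/r\ge\gamma\beta/r$.

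**Lemma A.1.** *Let $\sigma,\zeta$ be uniform, and suppose that $\theta\beta N\le\sqrt{rM/8}$. Then any learner that receives $N$ triplets has excess error $\gtrsim\sqrt{\beta d/N}$ with probability at least $1/7$. For learners that ignore $x^*$, the condition on $\theta\beta N$ is not needed.*

*Proof.* Let $\sigma,\sigma'$ differ only in coordinate $i$. Couple the two samples so that they have the same $x$'s, the same cases, the same masked points, and the same revealing points for $x\ne x_i$. The revealing examples of $x_i$ contribute a KL divergence of at most $9\gamma^2N\beta/r=1/9$. By Pinsker's inequality, they can be coupled to agree except with probability $1/4$.

Obtain $\zeta'$ from $\zeta$ by flipping each coordinate $\omega$ that appears together with $x_i$. Then $\zeta'$ is still uniform and independent of the features. The labels of all masked examples agree, unless some $\omega$ appears both with $x_i$ and with another point. This has probability at most $N^2(\theta\beta/r)(2\theta\beta)/M\le1/4$. If $x^*$ is ignored, this step is unnecessary, since the labels of masked examples are then independent fair bits.

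The two samples are thus within total variation $1/2$, so $\mathbb P[\hat h(x_i)\ne\sigma_i]\ge1/4$ for every $i$. Hence, with probability at least $1/7$, the learner is wrong on at least $r/8$ coordinates. Its excess error is then at least $\gamma\beta/8$. $\blacksquare$

*Proof of Theorem 5.4, parts 1 and 2.* Apply Lemma A.1 with $N=m$ and $\theta=2\kappa$. For part 1, take $\beta=1/4$. For part 2, take $\beta=\min\{1/4,\sqrt{rM/8}/(\theta m)\}$. In both cases $\beta m\ge r/4$, and in the second case $\sqrt{\beta d/m}\asymp G$. $\blacksquare$

*Proof of Theorem 5.3.* The upper bound is Theorem 4.1. We prove three lower bounds, whose maximum has the required order. In all of them, $X$ is a function of $X^*$.

First, give the learner the labels of the unlabeled pairs. Lemma A.1 with $\theta=0$, $\beta=1/4$ and $N=m+n$ gives the bound $\sqrt{d/(m+n)}$.

Second, suppose that $\rho\ge d/m$. Take $\theta=0$, $\beta=\min\{\rho,1/4\}$ and $N=m$, and replace each privileged value $(i,b)$ by $(i,0)$, keeping the labels. A function in $\Phi$ that vanishes on the named points has mismatch at most $\beta\le\rho$. The unlabeled pairs are now independent of $\sigma$, so Lemma A.1 gives the bound $\sqrt{\rho d/m}$. If $\rho<d/m$, this term is dominated by the next one.

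Third, let $s=\lfloor\min\{d^*-1,m\}/r\rfloor\ge1$. Rename $rs+1$ points shattered by $\Phi$ as $\bot$ and $(i,j)\in[r]\times[s]$. Draw independent fair bits $y_{ij}$. Give each triplet $(x_i,(i,j),y_{ij})$ mass $1/(4m)$, and give the remaining mass to $(o,\bot,0)$. The Bayes classifier takes a majority in each row. It agrees with a hypothesis in $\mathcal H$, has error at most $1/4$, and has an exact correcting function in $\Phi$. The unlabeled pairs are independent of the bits.

Let $T_i=\sum_j(-1)^{y_{ij}}$. The excess error is at least
$$Z=\frac1{8m}\sum_{i=1}^r\big(|T_i|-(-1)^{\hat h(x_i)}T_i\big)\ge0.$$
By Khintchine's inequality, $\mathbb E|T_i|\ge\sqrt{s/2}$. Each bit is observed with probability at most $1/4$, and the unobserved bits are independent of $\hat h$. Hence $\mathbb E[(-1)^{\hat h(x_i)}T_i]\le\sqrt{s/4}$. It follows that $\mathbb EZ\ge r\sqrt s/(40m)$, while $\mathbb EZ^2\le r^2s/(4m)^2$. By the Paley–Zygmund inequality, with probability at least $1/400$,
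$$Z\ge\frac{r\sqrt s}{80m}\gtrsim\frac{\sqrt{d\min\{d^*,m\}}}m.\qquad\blacksquare$$

### A.3 Proof Of The Bound For Finite-Valued Privileged Information

We prove part 3 of Theorem 5.4. We may assume that $m/d$ exceeds a large constant. Let $S$ be half of the sample, and let $f=h_S$ as in Section 4. Let $t=Kd\log(e+m/d)$ for a large $K$. For a classifier $h$, define
$$Z(h)=\sum_{\omega\in\mathcal X^*}\min\{N_{\omega,0},N_{\omega,1}\},$$
where $N_{\omega,b}$ counts the examples in $S$ with $x^*=\omega$ and $h(x)\oplus h_0(x)=b$. Both $(h_S,\phi_S)$ and $(h_0,\phi_0)$ have zero empirical mismatch. Hence $f\oplus h_0$ is a function of $x^*$ on $S$, and $Z(f)=0$.

By (F2), the hypotheses in $\mathcal H$ and their complements have a fixed $(d/m)$-net of size at most $e^t$. Let $h'$ be a member of the net with $\mathrm{dist}(f,h')\le d/m$. By (F1) and (F5), with probability at least $1-\delta/8$, $f$ and $h'$ differ on at most $t$ examples of $S$. Then $Z(h')\le t$. By (4), $\mathrm{dist}(h',h_0)\le7/8$ with probability at least $1-\delta/8$.

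Removing examples cannot increase $Z$. We may therefore compute $Z$ on the first $\mathrm{Poisson}(|S|/2)$ examples, at the cost of a single event of probability $e^{-\Omega(m)}\le\delta/8$. For a fixed $h$, the counts $N_{\omega,b}$ are then independent Poisson variables. Let $\lambda_\omega$ be the smaller of the means of $N_{\omega,0}$ and $N_{\omega,1}$. By (1),
$$\lambda:=\sum_\omega\lambda_\omega\ge\frac{|S|}2\,\mathbb E[\mathrm{Var}(\mathbf 1[h\ne h_0]\mid X^*)]\gtrsim\kappa m\,\mathrm{Var}(\mathbf 1[h\ne h_0]).\tag{7}$$

For $\lambda_\omega>0$, split each of the two counts into $j=\lceil\lambda_\omega\rceil$ independent Poisson parts of equal mean, and pair the parts. Both parts in a pair are positive with probability at least $(\lambda_\omega/2j)^2$. The minimum of the two counts is at least the number of such pairs. Thus, for an absolute constant $c>0$,
$$\mathbb E\,e^{-Z(h)}\le\exp\Big(-c\sum_\omega\min\{\lambda_\omega,\lambda_\omega^2\}\Big)\le\exp\Big(-\frac{c\lambda}2\min\Big\{1,\frac\lambda{2d^*}\Big\}\Big).$$
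The second inequality holds because the terms with $\lambda_\omega\ge\lambda/(2d^*)$ sum to at least $\lambda/2$.

If $\lambda$ exceeds a large multiple of $t+\sqrt{td^*}$, Markov's inequality gives $\mathbb P[Z(h)\le t]\le e^{-2t}$. By a union bound over the net, with probability at least $1-\delta/8$, every member with $Z\le t$ has $\lambda\lesssim t+\sqrt{td^*}$. Applying this to $h'$ and using (7), we get that with probability at least $1-\delta/2$,
$$\mathrm{dist}(f,h_0)\lesssim\frac{\sqrt{dd^*}\,\log(e+m/d)}{\kappa m}.$$

Finally, apply Lemma 4.4 with $g=y$, splitting the other half of the sample into $T$ and $U$. The first term of that lemma vanishes, and the second is $O(G\log(e+m/d))$. $\blacksquare$
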